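\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vaff}{V_{\mathrm{aff}}}

\title{Asymmetric risk-sensitive LQ control under partial observation:\\ optimal compensators and the exact price of linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

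\begin{document}
\maketitle

\textbf{Abstract}. This paper studies finite-horizon linear-quadratic (LQ) control with noisy observations under the asymmetric risk-sensitive criterion, which is given by a backward stochastic differential equation (BSDE) with generator $z\T\Gamma z$. The symmetric matrix $\Gamma$ is arbitrary, so risk aversion and risk seeking may coexist. The coefficients are bounded and deterministic, the state weights are nonnegative, the control weight is uniformly positive, the initial state is known, and the observation noise is nondegenerate. For $\Gamma\geq0$, the value is finite if and only if a control Riccati equation and a forward-backward Riccati system are solvable. Their solution is then unique and gives the unique optimal control, a linear compensator with the dimension of the state. For general $\Gamma$, the supremum over all such systems of the ratio between the infimal affine cost and the infimal cost is exactly $\lambda^-(\Gamma)/\lambda^-(\Gamma_{22})$. Here $\lambda^-$ is the negative part of the least eigenvalue, $\Gamma_{22}$ is the block belonging to the observation noise, and $0/0=1$. Thus affine controls reach the infimum in every system precisely when no risk is sought or some direction of the observation noise is a most sought risk. In every other case they are beaten, in some system, by a lattice quantizer.

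\medskip
\textbf{Key words}. asymmetric risk-sensitive criterion; quadratic BSDE; partial observation; forward-backward Riccati equations; Witsenhausen's counterexample

\textbf{AMS subject classifications.} 93E20, 93E11, 60H10, 49N10

\section{Introduction}

A decision maker who is not neutral toward risk often evaluates a random cost $\xi$ by
\begin{equation}\label{sym}
\frac1\theta\log\E[e^{\theta\xi}],
\end{equation}
where $\theta>0$ expresses risk aversion and $\theta<0$ risk seeking. Jacobson \cite{Jacobson} solved the fully observed LQ problem for this criterion. Whittle \cite{Whittle} and Bensoussan and van Schuppen \cite{BvS} solved the partially observed problem. They found that a linear feedback of a modified Kalman filter is optimal.

The criterion (\ref{sym}) assigns one attitude to all components of the driving Brownian motion $W$. Building on Lazrak and Quenez \cite{LQ}, Hu, Ji, Xu and Xue \cite{HJXX} replaced it by $\mathcal E_\Gamma[\xi]=Y(0)$, where $Y$ is the minimal solution of
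\begin{equation}\label{bsde}
dY(t)=-Z\T(t)\Gamma Z(t)\,dt+Z\T(t)\,dW(t),\qquad Y(T)=\xi .
\end{equation}
The choice $\Gamma=\frac\theta2 I$ gives back (\ref{sym}). For $\Gamma>0$ they obtained the counterpart of Jacobson's solution.

Two risk sources of a plainly different nature appear once the state is measured with error. Write $W=(W^1,W^2)$ and consider
\begin{equation}\label{state}
\left\{\begin{array}{ll}
dX(t)=[A(t)X(t)+B(t)u(t)]\,dt+\Sigma(t)\,dW(t), & X(0)=x_0,\\[2pt]
dy(t)=C(t)X(t)\,dt+dW^2(t), & y(0)=0 .
\end{array}\right.
\end{equation}
The controller sees only $y$ and minimizes the criterion $\mathcal E_\Gamma$ of a quadratic cost. The classical method conditions $e^{\theta\xi}$ on the observations, and (\ref{bsde}) offers no such linear expectation to condition. It is therefore unclear whether a finite-dimensional filter is optimal, or even whether linear controls suffice.

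Let us review the closest results. For $\Gamma\ge0$ the problem is a zero-sum game against an opponent who sees all the noise. Games with one perfectly informed player go back to Behn and Ho \cite{BehnHo} and Rhodes and Luenberger \cite{RL}, and they lead to two-point boundary value problems. Guan, Shames and Summers \cite{GSS} recently proposed an iteration for related problems with linear strategies. Coupled Riccati equations also arise in mixed $H_2/H_\infty$ control \cite{BH,DZGB}. In particular, for $\Gamma\geq0$ our equations are a finite-horizon analogue of those of Doyle, Zhou, Glover and Bodenheimer \cite{DZGB}, who gave necessary conditions and sufficient conditions among linear controllers. In discrete time, Fochesato et al.\ \cite{Foch} proved that linear policies are optimal under relative entropy ambiguity in the process and measurement noises. None of these works treats a sought risk. On the other side, Witsenhausen \cite{Wit} showed that linear controls can fail for two controllers with different information, and Mitter and Sahai \cite{MS} made the loss unbounded by quantization.

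This paper makes three contributions, all under Assumption \ref{ass} below. Let $V$ be the infimal cost and $\Vaff$ the infimum over affine controls.

First, we solve the problem for $\Gamma\geq0$ (Theorem \ref{thm-averse}). If one control, possibly nonlinear, has finite cost, then the coupled Riccati equations have a unique solution on the whole horizon. No smallness condition is needed. The resulting compensator is the only optimal control.

Second, we determine what linearity costs for every symmetric $\Gamma$. Put $\lambda^-(\cdot)=\max\{0,-\lambda_{\min}(\cdot)\}$ and let $\Gamma_{22}$ be the block of $\Gamma$ belonging to $W^2$. Theorems \ref{thm-upper} and \ref{thm-sharp} give
\begin{equation}\label{main}
\sup\frac{\Vaff}{V}=\kappa(\Gamma):=\frac{\lambda^-(\Gamma)}{\lambda^-(\Gamma_{22})}\in[1,+\infty],
\end{equation}
where the supremum runs over all systems with $0<V<\infty$, and $0/0=1$. The upper bound rests on an inequality valid for all nonlinear controls. To obtain it, we write $\Gamma$ as a nonnegative matrix minus a multiple of the identity. The first part is played by an opponent, whose feedback is centered at a filter that reacts to the control being tested.

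Finally, the examples that prove sharpness in (\ref{main}) show that Witsenhausen's phenomenon occurs for a single controller with perfect recall. For $\Gamma=\mathrm{diag}(\gamma_1I,\gamma_2I)$, one has $\Vaff=V$ in every system if and only if
\[
\gamma_1\geq\min\{0,\gamma_2\}.
\]
The classical risk-seeking case $\gamma_1=\gamma_2<0$ lies exactly on the boundary of this region.

Section 2 defines the criterion for indefinite $\Gamma$ and proves two auxiliary lemmas. Section 3 formulates the control problem and proves the main theorems. Section 4 applies them to the case of two risk sources.

\section{Asymmetric criterion with arbitrary risk attitudes}

Let $W=(W^1,W^2)$ be a standard Brownian motion on $(\Omega,\mathcal F,\PP)$ with values in $\mathbb R^{d_1}\times\mathbb R^{d_2}$, where $d_1,d_2\ge1$. Let $\mathbb F=\{\mathcal F_t\}_{0\le t\le T}$ be its augmented filtration. Vectors and matrices are split into blocks accordingly, and $D=(0,I)$, so that $DW=W^2$. We use the Frobenius norm and write $|x|_M^2=x\T Mx$. The letter $c$ denotes a constant whose value may vary, and the time variable is usually omitted. Fix a symmetric matrix $\Gamma$ and set
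\[
\Theta=2\Gamma,\qquad p=\lambda^-(\Theta),\qquad p_2=\lambda^-(\Theta_{22})\le p,\qquad \Lambda=\Theta+pI\geq0 .
\]
Thus $\kappa(\Gamma)=p/p_2$.

Solutions of Riccati equations are symmetric and absolutely continuous on all of $[0,T]$. They are nonnegative whenever the source term and the boundary value are, because the quadratic term can be absorbed into the linear coefficient. We also recall that a Girsanov exponential is a martingale if its integrand is Gaussian with bounded mean and covariance, or is bounded by $c(1+\sup_{s\le t}|W(s)|)$; see \cite[Chapter 6]{LS} and \cite[Section 3.5]{KS}.

\begin{definition}
Let $\xi\geq0$ be $\mathcal F_T$-measurable. A supersolution for $\xi$ is a pair $(Y,Z)$ such that $Y\geq0$ is continuous and adapted, $Z$ is progressive with $\int_0^T|Z|^2dt<\infty$ a.s., $Y(T)\geq\xi$, and
\[
Y(t)+\int_0^tZ\T\Gamma Z\,ds-\int_0^tZ\T dW
\]
is nonincreasing. The criterion $\mathcal E_\Gamma[\xi]\in[0,+\infty]$ is the infimum of $Y(0)$ over all supersolutions.
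\end{definition}

\begin{remark}
When finite, $\mathcal E_\Gamma[\xi]$ is the initial value of the minimal nonnegative solution of (\ref{bsde}). Indeed, the bounded solution \cite{Kob} with terminal value $\xi\wedge j$ lies below every supersolution, by comparison up to the time at which the latter reaches $j$. The localization of \cite{BriandHu} then applies as $j\to\infty$. The proofs below do not use this fact.
\end{remark}

The first lemma converts a supersolution into a lower bound. The drift $\Lambda\zeta$ is a trial strategy of the opponent, and $-pZ$ is the response of the risk-seeking part of the criterion.

\begin{lemma}\label{lem-Q}
Let $u$ be progressive and let $(Y,Z)$ be a supersolution for some $\xi\geq\frac\delta2\int_0^T|u|^2dt$, where $\delta>0$. Let
\[
d\mathsf X=(\mathsf A\mathsf X+\mathsf Bu)\,dt+\mathsf S\,dW,\qquad \zeta=\mathsf F\mathsf X,\qquad q=\Lambda\zeta-pZ .
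\]
Assume that $\mathsf X(0)$ and the coefficients are deterministic, $\mathsf A,\mathsf B$ are bounded, and $\mathsf S,\mathsf F$ are square integrable. Then the Girsanov exponential of $q$ defines a probability $\QQ\sim\PP$, under which $W^\QQ=W-\int_0^\cdot q\,dt$ is a Brownian motion. Moreover $\sup_t|\mathsf X|^2$ and $\int_0^T(|u|^2+|\zeta|^2+p|Z|^2)dt$ are $\QQ$-integrable, and
\begin{equation}\label{Q-ineq}
Y(0)\geq\E_\QQ\Big[\xi+\frac12\int_0^T\big(p|Z|^2-|\zeta|_\Lambda^2+|Z-\zeta|_\Lambda^2\big)dt\Big].
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, $e^{-(p+1)Y}$ is a bounded submartingale. Hence $Y(t)\geq\frac\delta2\int_0^t|u|^2ds$ for all $t$. Let $\tau_j$ be the first time at which $\int_0^t(|u|^2+|\zeta|^2+|Z|^2)ds$ reaches $j$, capped at $T$. Almost surely $\tau_j=T$ for large $j$. Let $\QQ_j$ be the measure with drift $q1_{[0,\tau_j]}$. Since
\[
Z\T\Theta Z-2Z\T q=p|Z|^2-|\zeta|_\Lambda^2+|Z-\zeta|_\Lambda^2,
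\]
the supersolution property gives
\begin{equation}\label{Q-local}
Y(0)\geq\E_{\QQ_j}\Big[Y(t\wedge\tau_j)+\frac12\int_0^{t\wedge\tau_j}\big(p|Z|^2-|\zeta|_\Lambda^2+|Z-\zeta|_\Lambda^2\big)ds\Big].
\end{equation}
Put $a_j(t)=\E_{\QQ_j}\int_0^{t\wedge\tau_j}(|u|^2+|\zeta|^2+p|Z|^2)ds$. The linear equation for $\mathsf X$ gives
\[
\E_{\QQ_j}\sup_{s\le t\wedge\tau_j}|\mathsf X(s)|^2\le c(1+a_j(t)).
\]
Together with (\ref{Q-local}) and the lower bound on $Y$, this yields
\[
a_j(t)\le c+c\,\E_{\QQ_j}\int_0^{t\wedge\tau_j}|\zeta|^2ds\le c+c\int_0^t|\mathsf F(s)|^2(1+a_j(s))\,ds .
\]
By Gronwall's lemma, $\sup_ja_j(T)<\infty$. The relative entropies of the $\QQ_j$ with respect to $\PP$ are therefore bounded, and their densities are uniformly integrable. Their positive limit defines $\QQ$. Letting $j\to\infty$, with Fatou's lemma for the nonnegative terms of (\ref{Q-local}), proves the remaining claims.
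\end{proof}

The second lemma is a version of the Gaussian information-state formula of \cite{BvS}. We prove it because we need an indefinite weight $R$. The symbol $\circ$ denotes the Stratonovich integral.

\begin{lemma}\label{lem-Gauss}
Let $\hat A,\Sigma_1$ and $R=R\T$ be bounded and deterministic, and suppose that
\begin{equation}\label{Delta-R}
\dot\Delta=\hat A\Delta+\Delta\hat A\T+\Sigma_1\Sigma_1\T-\Delta R\Delta,\qquad\Delta(0)=0
\end{equation}
has a solution. On some filtered probability space, let $\mathsf W$ be a Brownian motion and $\beta$ a continuous semimartingale with $\beta(0)=0$. Assume that $\beta$ is measurable with respect to a $\sigma$-field $\mathcal H$ independent of $\mathsf W$. Define
\begin{gather}
d\eps=\hat A\eps\,dt+\Sigma_1d\mathsf W-\Delta\,d\beta,\qquad\eps(0)=0,\label{eps-eq}\\
\mathcal L(t)=\exp\Big\{\int_0^t\eps\T\circ d\beta-\frac12\int_0^t\big(\eps\T R\eps-\tr(R\Delta)\big)ds\Big\}.\notag
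\end{gather}
Then for every $t$ and every bounded continuous $\phi\geq0$,
\[
\E[\mathcal L(t)\phi(\eps(t))\mid\mathcal H]\le\int\phi\,d\mathcal N(0,\Delta(t)).
\]
\end{lemma}

\begin{proof}
The process $\chi=\eps+\Delta\beta$ satisfies $d\chi=[\hat A(\chi-\Delta\beta)+\dot\Delta\beta]dt+\Sigma_1d\mathsf W$. Since $\Delta$ is symmetric,
\[
\int_0^t\eps\T\circ d\beta=\chi\T(t)\beta(t)-\int_0^t\beta\T d\chi-\frac12|\beta(t)|^2_{\Delta(t)}+\frac12\int_0^t\beta\T\dot\Delta\beta\,ds .
\]
These formulas define $(\eps(t),\mathcal L(t))$ for every deterministic continuous path $\beta$. The dependence on $\beta$, in the uniform norm, is continuous in probability. By independence and Fatou's lemma, it suffices to prove equality for a smooth deterministic $\beta$.

In that case $\log\mathcal L(t)$ lies in the sum of the Wiener chaoses of order at most two, and it is $L^2$-continuous in $t$. The exponential of such a variable is integrable if and only if all eigenvalues of its second-order kernel are less than $1/2$ \cite[Chapter 6]{Janson}. Suppose $\mathcal L(s)$ is integrable for all $s\le t$. Then $\mathcal L(s)$ is bounded in some $L^{1+\epsilon}$ for $s$ in a neighborhood of $[0,t]$ in $[0,T]$.

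On this neighborhood put $a(s)=\E\mathcal L(s)$. Under the density $\mathcal L(s)/a(s)$ the vector $\eps(s)$ is Gaussian, say with mean $h(s)$ and covariance $\Delta'(s)$. It\^o's formula and the Gaussian moment identities show that $\Delta'$ solves (\ref{Delta-R}) and that
\[
\dot h=(\hat A-\Delta'R)h+(\Delta'-\Delta)\dot\beta,\qquad
\dot a=a\big[h\T\dot\beta-\tfrac12h\T Rh-\tfrac12\tr(R(\Delta'-\Delta))\big].
\]
Thus $(a,h,\Delta')=(1,0,\Delta)$ there. The set of $t$ such that $\mathcal L$ is integrable on $[0,t]$ contains $0$ and is open. It is closed by Fatou's lemma, so it is $[0,T]$.
\end{proof}

\section{Partially observed asymmetric LQ control problems}

\subsection{Problem formulation}

Consider (\ref{state}) with $X\in\mathbb R^n$, $u\in\mathbb R^k$, $\Sigma=(\Sigma_1,\Sigma_2)$, and the cost
\[
\xi(u)=\frac12|X(T)|_H^2+\frac12\int_0^T\big(|X|_M^2+|u|_N^2\big)dt,\qquad J(u)=\mathcal E_\Gamma[\xi(u)].
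\]

\begin{assumption}\label{ass}
The initial state $x_0$ and the matrix $H$ are deterministic. The coefficients $A,B,C,\Sigma,M,N$ are bounded measurable deterministic functions. The weights are symmetric, with $H\ge0$, $M\geq0$ and $N\geq\delta I$ for some $\delta>0$.
\end{assumption}

This assumption is in force from now on. Let $(X^0,y^0)$ solve (\ref{state}) with $u=0$, and let $\mathbb G=\{\mathcal G_t\}$ be the augmented filtration of $y^0$. A controller who remembers her actions can subtract their effect from $y$, so her information is $\mathbb G$.

\begin{definition}
A control is admissible if it is $\mathbb G$-progressive and $\int_0^T|u|^2dt<\infty$ a.s. It is affine if
\[
u(t)=u_0(t)+\int_0^tu_1(t,s)\,dy^0(s)
\]
with deterministic square integrable $u_0,u_1$. We denote by $V$ and $\Vaff$ the infima of $J$ over the admissible and the affine controls.
\end{definition}

The Riccati equation of the fully observed problem \cite{HJXX} is
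\begin{equation}\label{P}
-\dot P=A\T P+PA+M+P(\Sigma\Theta\Sigma\T-BN^{-1}B\T)P,\qquad P(T)=H .
\end{equation}
When it has a solution, we write
\begin{gather*}
K=-N^{-1}B\T P,\qquad \tilde A=A+\Sigma\Theta\Sigma\T P,\qquad\tilde C=C+D\Theta\Sigma\T P,\\
z=\Sigma\T PX,\qquad V_0=\frac12|x_0|^2_{P(0)}+\frac12\int_0^T\tr(P\Sigma\Sigma\T)\,dt\geq0 .
\end{gather*}
For every control, It\^o's formula gives
\begin{equation}\label{square}
\tfrac12d|X|_P^2+\tfrac12(|X|_M^2+|u|_N^2)dt=\tfrac12\big[|u-KX|_N^2-z\T\Theta z+\tr(P\Sigma\Sigma\T)\big]dt+z\T dW .
\end{equation}

\begin{lemma}\label{lem-P}
Let $(Y,Z)$ be a supersolution for $\xi(u)$. Then (\ref{P}) has a solution and $Y(0)\ge V_0$. For $\zeta$ and $\QQ$ as in Lemma \ref{lem-Q}, with $X$ among the components of $\mathsf X$,
\begin{equation}\label{reduced}
Y(0)\geq V_0+\frac12\E_\QQ\int_0^T\big(|u-KX|_N^2+p|Z-z|^2-|\zeta-z|_\Lambda^2+|Z-\zeta|_\Lambda^2\big)dt .
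\end{equation}
These statements remain true if $\Sigma$ is only square integrable.
\end{lemma}

\begin{proof}
Suppose first that $P$ exists. Insert (\ref{square}) into (\ref{Q-ineq}) and use
\[
-z\T\Theta z+2z\T q+p|Z|^2-|\zeta|_\Lambda^2=p|Z-z|^2-|\zeta-z|_\Lambda^2 .
\]
This gives (\ref{reduced}). The choice $\zeta=z$ gives $Y(0)\geq V_0$.

Now replace $(M,H)$ by $(\lambda M,\lambda H)$, $\lambda\in[0,1]$. The pair $(Y,Z)$ remains a supersolution. The set of $\lambda$ for which the solution $P_\lambda$ exists is open and contains $0$. On this set $\int_0^T\tr(P_\lambda\Sigma\Sigma\T)dt\le2Y(0)$, and
\[
-\tfrac{d}{dt}\tr P_\lambda\le\big(2|A|+|\Theta|\tr(P_\lambda\Sigma\Sigma\T)\big)\tr P_\lambda+\tr M .
\]
By Gronwall's lemma the $P_\lambda$ are uniformly bounded. The set is therefore closed, and it contains $1$.
\end{proof}

\subsection{Upper and lower bounds for the cost}

Assume that (\ref{P}) has a solution. For a bounded deterministic $n\times d_2$ gain $L$, put
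\[
G=(\Sigma_1,-L),\qquad A_L=\tilde A-(\Sigma_2+L)\tilde C .
\]
The compensator with gain $L$ is the affine control $u^L$ defined by
\begin{equation}\label{comp}
u^L=Km,\qquad dm=(\tilde Am+Bu^L)\,dt+(\Sigma_2+L)(dy-\tilde Cm\,dt),\qquad m(0)=x_0 .
\end{equation}

\begin{lemma}\label{lem-comp}
If the equation
\begin{equation}\label{S}
-\dot S=A_L\T S+SA_L+SG\Theta G\T S+K\T NK,\qquad S(T)=0
\end{equation}
has a solution, then $J(u^L)\le V_0+\frac12\int_0^T\tr(SGG\T)\,dt$.
\end{lemma}

\begin{proof}
The error $\eps=X-m$ satisfies $d\eps=(A_L\eps-G\Theta z)dt+G\,dW$. By (\ref{square}) and It\^o's formula for $|\eps|_S^2$, the pair
\begin{equation}\label{explicit}
\begin{aligned}
Y(t)&=\frac12\int_0^t(|X|_M^2+|u^L|_N^2)ds+\frac12|X|_P^2+\frac12|\eps|_S^2+\frac12\int_t^T\tr(P\Sigma\Sigma\T+SGG\T)ds,\\
Z(t)&=z+G\T S\eps
\end{aligned}
\end{equation}
solves (\ref{bsde}) with terminal value $\xi(u^L)$, and $Y\ge0$.
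\end{proof}

The lower bound has a free parameter, a bounded deterministic $(d_1+d_2)\times n$ matrix $F$. A second parameter $\lambda\in[0,1]$ will serve in a continuation argument. Set
\[
\hat A=\tilde A-\Sigma_2\tilde C+(\Sigma_1,0)\Lambda F,\qquad \hat C=\tilde C+D\Lambda F,\qquad \hat M=\lambda K\T NK-F\T\Lambda F,
\]
and $R=\hat C\T\hat C+p\hat M$. Suppose that (\ref{Delta-R}) has a solution $\Delta$, and put $L=\Delta\hat C\T$. Given any admissible $u$, define $m$, $w$ and $\nu$ by $m(0)=x_0$, $\nu(0)=0$ and
\begin{equation}\label{filter}
\begin{gathered}
dm=(\tilde Am+Bu+p\lambda\Delta K\T Nw)\,dt+(\Sigma_2+L)\,d\nu,\\
w=u-Km,\qquad d\nu=dy-\tilde Cm\,dt .
\end{gathered}
\end{equation}
Put $\eps=X-m$ and $\zeta=z+F\eps$. Lemma \ref{lem-Q} applies with $\mathsf X=(X,m)$.

\begin{proposition}\label{prop-lower}
Let $u$ be admissible, let $(Y,Z)$ be a supersolution for $\xi(u)$, and let $\QQ$ be the measure of Lemma \ref{lem-Q}. Then
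\begin{equation}\label{lower}
Y(0)\geq V_0+\frac12\int_0^T\tr(\hat M\Delta)\,dt+\frac12\E_\QQ\int_0^T\big(\lambda|w|_N^2+|Z-\zeta|_\Lambda^2\big)dt .
\end{equation}
If $p=0$, then under $\QQ$ the vector $\eps(t)$ has law $\mathcal N(0,\Delta(t))$ and is independent of $\mathcal G_t$.
\end{proposition}

\begin{proof}
Define
\[
\Upsilon(t)=\int_0^t\Big[\frac12\eps\T\hat M\eps-\lambda w\T NK\eps-\frac12\tr(\hat M\Delta)\Big]ds .
\]
We have $|u-KX|_N^2\geq\lambda|w-K\eps|_N^2$. By (\ref{reduced}), inequality (\ref{lower}) will follow from
\begin{equation}\label{goal}
\E_\QQ\Big[\Upsilon(T)+\frac p2\int_0^T|Z-z|^2dt\Big]\geq0 .
\end{equation}

\emph{Step 1: the error equation.} Put $r=-p(Z-z)$, so that $q=\Theta z+\Lambda F\eps+r$. Let
\[
\bar W=W-\int_0^\cdot(\Theta z+\Lambda F\eps)\,dt=W^\QQ+\int_0^\cdot r\,dt .
\]
Then $d\nu=\hat C\eps\,dt+d\bar W^2$ and $dX=(\tilde AX+\Sigma\Lambda F\eps+Bu)dt+\Sigma\,d\bar W$. Subtracting (\ref{filter}) shows that $\eps$ solves (\ref{eps-eq}) with
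\[
\mathsf W=\bar W^1,\qquad d\beta=\hat C\T d\nu+p\lambda K\T Nw\,dt .
\]
The processes $X-X^0$, $m$, $\nu$ and $\beta$ are $\mathbb G$-adapted. Also $d\nu=dy^0-b\,dt$, where $b=\tilde Cm-C(X-X^0)$.

\emph{Step 2: a reference measure.} As $CX^0$ is Gaussian, Girsanov's theorem gives a probability under which $(W^1,y^0)$ is a Brownian motion. We have
\[
dX^0=(A-\Sigma_2C)X^0dt+\Sigma_1dW^1+\Sigma_2\,dy^0 .
\]
Hence, under this probability and given $\mathcal G_T$, the first block of $\Theta z+\Lambda F\eps$ is a Gaussian process adapted to $W^1$, with bounded mean and covariance. Its Girsanov exponential with respect to $W^1$ has conditional mean one. We thus obtain $\PP^1\sim\PP$ under which $(\bar W^1,y^0)$ is a Brownian motion. In particular, Lemma \ref{lem-Gauss} applies under $\PP^1$ with $\mathcal H=\mathcal G_T$.

Let $\rho(t)=\exp\{\int_0^tb\T dy^0-\frac12\int_0^t|b|^2ds\}$. This process is $\mathbb G$-adapted and $\E_{\PP^1}\rho(t)\le1$. Under $\QQ$ the drift of $(\bar W^1,y^0)$ is $D\T b+D\T\hat C\eps+r$. Adding these three drifts one at a time gives
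\[
\frac{d\QQ}{d\PP^1}\Big|_{\mathcal F_t}=\rho(t)\exp\Big\{\int_0^t(\hat C\eps)\T d\nu-\frac12\int_0^t|\hat C\eps|^2ds+\int_0^tr\T dW^\QQ+\frac12\int_0^t|r|^2ds\Big\}.
\]
Since $\eps\T\circ d\beta=\eps\T d\beta-\frac12\tr(\hat C\T\hat C\Delta)dt$, it follows that
\begin{equation}\label{density}
\rho(t)\mathcal L(t)=\frac{d\QQ}{d\PP^1}\Big|_{\mathcal F_t}\exp\Big\{-\int_0^tr\T dW^\QQ-\frac12\int_0^t|r|^2ds-p\Upsilon(t)\Big\}.
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{lem-Gauss}, $\E_{\PP^1}[\rho(T)\mathcal L(T)]\le1$. If $p>0$, then (\ref{density}) and Jensen's inequality under $\QQ$ give (\ref{goal}).

If $p=0$, the last exponential in (\ref{density}) equals one. For $E\in\mathcal G_t$ and continuous $0\le\phi\le1$, Lemma \ref{lem-Gauss} gives
\[
\E_\QQ[1_E\phi(\eps(t))]\le\E_{\PP^1}[1_E\rho(t)]\int\phi\,d\mathcal N(0,\Delta(t)).
\]
Sum the four inequalities for $E,E^c$ and $\phi,1-\phi$. The left sides add up to one and the right sides to at most one, so all four are equalities. This proves the last assertion of the proposition. It also gives $\E_\QQ\Upsilon(T)=0$, which is (\ref{goal}).
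\end{proof}

\subsection{Forward-backward Riccati equations}

To make the two bounds meet, we choose $F=G\T S$. Fix $\mu>0$ and consider
\begin{equation}\label{FB}
\left\{\begin{aligned}
-\dot S&=A_L\T S+SA_L+S(G\Theta G\T-p\mu\Delta)S+\lambda K\T NK,&& S(T)=0,\\
\dot\Delta&=\hat A\Delta+\Delta\hat A\T+\Sigma_1\Sigma_1\T-\Delta(\hat C\T\hat C+p\hat M)\Delta,&&\Delta(0)=0,\\
F&=G\T S,\qquad L=\Delta\hat C\T .
\end{aligned}\right.
\end{equation}
The term containing $\mu$ keeps $\Delta$ finite when $p>0$. It is absent when $\Gamma\geq0$. The last line amounts to
\[
L+\Delta SL\Lambda_{22}=\Delta(\tilde C\T+S\Sigma_1\Lambda_{12}).
\]
For $S,\Delta\geq0$, the linear map $L\mapsto\Delta SL\Lambda_{22}$ has nonnegative eigenvalues. Hence $L$ is uniquely determined. It is continuous in $(S,\Delta)$ and bounded on bounded sets, uniformly in $t$.

\begin{proposition}\label{prop-FB}
If $V<\infty$, then (\ref{FB}) with $\lambda=1$ has a solution for every $\mu>0$. Every solution, for any $\lambda\in[0,1]$, satisfies
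\begin{equation}\label{duality}
\int_0^T\tr\big(SGG\T+p\mu(I+p\Delta S)^{-1}(\Delta S)^2\big)dt=\int_0^T\tr(\hat M\Delta)\,dt\le2(V-V_0).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the identity.} Put $\mathcal A=A_L+G\Lambda F=\hat A-L\hat C$. The two differential equations become
\begin{equation}\label{FB2}
\begin{aligned}
-\dot S&=\mathcal A\T S+S\mathcal A-pS(GG\T+\mu\Delta)S+\hat M,\\
\dot\Delta&=\mathcal A\Delta+\Delta\mathcal A\T+GG\T-p\Delta\hat M\Delta .
\end{aligned}
\end{equation}
Consequently
\[
\tfrac d{dt}(\Delta S)=\mathcal A\Delta S-\Delta S\mathcal A+(I+p\Delta S)GG\T S-\Delta\hat M(I+p\Delta S)+p\mu(\Delta S)^2 .
\]
Multiply by $U=(I+p\Delta S)^{-1}$ and take the trace. The left side is the derivative of $p^{-1}\log\det(I+p\Delta S)$, or of $\tr(\Delta S)$ if $p=0$. This function vanishes at $0$ and at $T$, which proves the equality in (\ref{duality}). The inequality follows from Proposition \ref{prop-lower}. Both terms in the first integrand of (\ref{duality}) have nonnegative trace.

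\emph{Step 2: bounds independent of $\lambda$.} The first equation of (\ref{FB}) gives
\[
-\tfrac d{dt}\tr S\le c\,(1+\tr(SGG\T))(1+\tr S).
\]
By (\ref{duality}) and Gronwall's lemma, $S$ is bounded. Since $|F|^2\le|S|\tr(SGG\T)$, the matrices $F$ and $\hat A$ are bounded in $L^2$. The second equation gives
\begin{equation}\label{Delta-bound}
\tfrac d{dt}\tr\Delta\le\big(2|\hat A|+p\tr(F\T\Lambda F\Delta)\big)\tr\Delta+|\Sigma_1|^2 .
\end{equation}
This bounds $\Delta$ if $p=0$.

If $p>0$, consider the nonnegative symmetric matrix $\Pi=U\Delta$. We have $U=I-p\Pi S$ and $\dot\Pi=U\dot\Delta U\T-p\Pi\dot S\Pi$. Put $\check A=\hat A-p\Sigma_1\Sigma_1\T S$. Using (\ref{FB2}) and $L\T=\hat C\Delta$, we get
\[
\dot\Pi=\check A\Pi+\Pi\check A\T+\Sigma_1\Sigma_1\T-LL\T-\mu(I-U)\Delta(I-U)\T .
\]
As $(I-U)\Delta(I-U)\T\geq\Delta-2\Pi$, this implies
\[
\tfrac d{dt}\tr\Pi+\mu\tr\Delta\le2(|\check A|+\mu)\tr\Pi+|\Sigma_1|^2 .
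\]
Thus $\int_0^T\tr\Delta\,dt$ is bounded. By (\ref{duality}), $\int_0^T\tr(\hat M\Delta)dt\geq0$, and so
\[
\int_0^T\tr(F\T\Lambda F\Delta)\,dt\le\int_0^T\tr(K\T NK\Delta)\,dt\le c .
\]
Now (\ref{Delta-bound}) bounds $\Delta$, by a constant that may depend on $\mu$.

\emph{Step 3: existence.} We use the Leray--Schauder theorem \cite[Theorem 11.6]{GT}. It states that a compact homotopy on a Banach space that starts at the zero map, and whose fixed points are uniformly bounded, ends at a map with a fixed point.

Take a pair of continuous symmetric matrix functions and call their positive parts $S,\Delta$. Compute $L,G,F,\hat A,R$ from them, and put
\[
\mathcal B=A_L+\tfrac12(G\Theta G\T-p\mu\Delta)S,\qquad\mathcal C=\hat A-\tfrac12\Delta R .
\]
Map the pair to the solution $(S',\Delta')$ of the linear equations
\[
-\dot S'=\mathcal B\T S'+S'\mathcal B+\lambda K\T NK,\qquad
\dot\Delta'=\mathcal C\Delta'+\Delta'\mathcal C\T+\lambda'\Sigma_1\Sigma_1\T,
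\]
with $S'(T)=\Delta'(0)=0$. This map is jointly continuous, compact by the Arzel\`a--Ascoli theorem, and has nonnegative values. Let $(\lambda,\lambda')$ move from $(0,0)$ to $(0,1)$ and then to $(1,1)$. At $(0,0)$ the map is zero. On the first segment a fixed point has $S=0$ and $F=0$, so (\ref{Delta-bound}) bounds it. On the second segment fixed points solve (\ref{FB}), and Step 2 bounds them. A fixed point at $(1,1)$ is the required solution.
\end{proof}

\subsection{Performance of affine controls}

We can now prove the main results. For $\Gamma\geq0$ and $\lambda=1$, the system (\ref{FB}) reads
\begin{equation}\label{FB0}
\left\{\begin{aligned}
-\dot S&=A_L\T S+SA_L+SG\Theta G\T S+K\T NK,&&S(T)=0,\\
\dot\Delta&=(A_L+G\Theta G\T S)\Delta+\Delta(A_L+G\Theta G\T S)\T+GG\T,&&\Delta(0)=0,\\
L&=\Delta(\tilde C\T+SG\Theta D\T),\qquad G=(\Sigma_1,-L).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm-averse}
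Let Assumption \ref{ass} hold and let $\Gamma\geq0$. Then $V<\infty$ if and only if (\ref{P}) and (\ref{FB0}) have solutions. In that case these solutions are unique, the compensator (\ref{comp}) with gain $L$ is the unique optimal admissible control, and
\[
V=\frac12|x_0|^2_{P(0)}+\frac12\int_0^T\tr(P\Sigma\Sigma\T+SGG\T)\,dt .
\]
\end{theorem}

\begin{proof}
If $V<\infty$, solutions exist by Lemma \ref{lem-P} and Proposition \ref{prop-FB}. Conversely, given solutions, Lemma \ref{lem-comp} shows that $V<\infty$. Combined with (\ref{duality}), it gives
\[
V\le J(u^L)\le V_0+\frac12\int_0^T\tr(SGG\T)\,dt\le V .
\]
This proves optimality and the formula for $V$.

Let $u$ be any optimal control. Since $p=0$, the measure $\QQ$ in (\ref{lower}) does not depend on the supersolution. Taking the infimum over supersolutions yields $w=0$. Then (\ref{filter}) is (\ref{comp}), so $u=u^L$ almost everywhere.

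The solution of (\ref{P}) is unique by standard ODE theory. Let $(S',\Delta',L')$ be a second solution of (\ref{FB0}), and mark the associated objects with a prime. It produces the same control. Its pair $(Y',Z')$ from (\ref{explicit}) satisfies $Y'(0)=V$ and $Z'=\zeta'$. Applying (\ref{lower}) for the first solution to $(Y',Z')$ gives $\Theta\zeta'=\Theta\zeta$, that is, $\QQ'=\QQ$. By Proposition \ref{prop-lower}, $m(t)$ and $\Delta(t)$ are the conditional mean and covariance of $X(t)$ given $\mathcal G_t$ under $\QQ$. Hence $m'=m$ and $\Delta'=\Delta$. Comparing the martingale parts of $m$ and $m'$ gives $L'=L$, and then $S'=S$ by (\ref{S}).
\end{proof}

\begin{theorem}\label{thm-upper}
Let Assumption \ref{ass} hold and let $\Gamma$ be symmetric with $\kappa=\kappa(\Gamma)<\infty$. If $V<\infty$, then
\[
\Vaff\le\inf_LJ(u^L)\le V_0+\kappa\,(V-V_0)\le\kappa V,
\]
where the infimum is over bounded deterministic gains.
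\end{theorem}

\begin{proof}
The case $p=0$ is Theorem \ref{thm-averse}. Let $0<p_2\le p$, and let $(S,\Delta,L)$ solve (\ref{FB}) with $\lambda=1$. Since $px^2/(1+px)\geq x-1/p$ for $x\ge0$, (\ref{duality}) gives
\begin{equation}\label{gap}
\int_0^T\tr\big(S(GG\T+\mu\Delta)\big)dt\le2(V-V_0)+\mu nT/p .
\end{equation}

We produce the extra term $-p\mu S\Delta S$ by a rapidly oscillating gain. Choose a unit vector $v\in\mathbb R^{d_2}$ with $v\T\Theta_{22}v=-p_2$, and set
\[
L_j(t)=L(t)+\big(2\kappa\mu\Delta(t)\big)^{1/2}(\sin jt,\sin2jt,\dots,\sin njt)\T v\T,\qquad G_j=(\Sigma_1,-L_j).
\]
These gains are uniformly bounded. As $j\to\infty$ we have, weakly-$*$ in $L^\infty$,
\[
A_{L_j}\to A_L,\qquad G_j\Theta G_j\T\to G\Theta G\T-p\mu\Delta,\qquad G_jG_j\T\to GG\T+\kappa\mu\Delta .
\]
Here we used $\kappa p_2=p$. Solve (\ref{S}) with gain $L_j$ backward from $T$, stopping when the norm of the solution $S_j$ reaches $\sup_t|S|+1$. The stopped solutions are uniformly Lipschitz. Every limit point solves the first equation of (\ref{FB}) up to the limiting stopping point, and hence equals $S$ there. So for large $j$ no stopping occurs, and $S_j\to S$ uniformly. By Lemma \ref{lem-comp}, (\ref{gap}) and $\kappa\geq1$,
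\[
\limsup_{j\to\infty}J(u^{L_j})\le V_0+\frac12\int_0^T\tr\big(S(GG\T+\kappa\mu\Delta)\big)dt\le V_0+\kappa\Big(V-V_0+\frac{\mu nT}{2p}\Big).
\]
Let $\mu\to0$.
\end{proof}

\begin{remark}
If $p=p_2>0$, Theorem \ref{thm-upper} gives $\Vaff=V$. This is an equality of infima, and we do not claim that they are attained.
\end{remark}

\subsection{Sharpness of the bound}

The following theorem completes the proof of (\ref{main}). The use of a lattice quantizer is borrowed from Mitter and Sahai \cite{MS}. The role of Witsenhausen's first controller is played here by the most sought risk.

\begin{theorem}\label{thm-sharp}
Let $\Gamma$ be symmetric and $1\le\kappa'<\kappa(\Gamma)$. There is a system satisfying Assumption \ref{ass} such that $0<V<\infty$ and $\Vaff>\kappa'V$. It has $n=2$, $k=1$, piecewise constant coefficients, and independent state and observation noises, that is, $\Sigma_2=0$.
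\end{theorem}

\begin{proof}
\emph{Step 1: two directions of the noise.} We have $p>p_2$. Let $\alpha=(\alpha_1,\alpha_2)$ be a unit vector with $\Theta\alpha=-p\alpha$. Then $\alpha_1\neq0$. Among the unit vectors with $f\T\Theta f\le0$, choose $f=(f_1,f_2)$ with $|f_1|$ minimal. These vectors form a set with nonempty interior in the sphere, so $f_2\neq0$. We claim that for every square integrable function $g=(g_1,g_2)$ on an interval,
\begin{equation}\label{Slemma}
|f_2|^2\int|g_1|^2\le|f_1|^2\int|g_2|^2\quad\Longrightarrow\quad\int g\T\Theta g\geq-p_2\int|g|^2 .
\end{equation}
This is clear if $f_1=0$. Otherwise consider the quadratic form $\omega(x)=|f_2|^2|x_1|^2-|f_1|^2|x_2|^2$. It is nonnegative whenever $x\T\Theta x\le0$, and $\Theta$ has a strictly negative direction. Under these two conditions the S-lemma \cite{PT} provides $c\geq0$ with $\omega(x)+c\,x\T\Theta x\geq0$ for all $x$. As $\omega$ takes negative values, $c>0$. Integration gives (\ref{Slemma}).

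\emph{Step 2: the system.} Take $T=3$, $x_0=0$ and positive parameters $h,\sigma,j$. Let
\[
\begin{aligned}
dX_1&=\sigma1_{[0,1)}\alpha_1\T dW^1-j1_{[2,3]}u\,dt,\\
dX_2&=j1_{[1,2)}(-X_2\,dt+f_1\T dW^1),\\
dy&=1_{[1,2)}|f_2|^{-2}f_2(X_1+X_2)\,dt+dW^2,
\end{aligned}
\qquad\xi(u)=\frac h2X_1(3)^2+\frac12\int_0^3u^2dt .
\]
The control does not affect the observation, so $y=y^0$.

\emph{Step 3: affine controls.} For affine $u$, the variable $j\int_2^3u\,dt$ is a constant plus $\int_0^3\psi\T dy$ for some deterministic $\psi\in L^2$. Put $\varphi=\psi\T f_2/|f_2|^2$. Then $X_1(3)$ is a constant plus $\int_0^3g\T dW$, where $g_2=-\psi$ and
\[
g_1(s)=\sigma\Big(1-\int_1^2\varphi\,dt\Big)\alpha_11_{[0,1)}(s)-\Big(\int_s^2je^{-j(t-s)}\varphi(t)\,dt\Big)f_11_{[1,2)}(s).
\]
By Young's convolution inequality, the hypothesis of (\ref{Slemma}) holds on $[t,3]$ for every $t\geq1$.

Suppose $J(u)<\infty$. Apply Lemma \ref{lem-P} to the uncontrolled scalar state with differential $g\T dW$ and terminal weight $h$. Its Riccati equation is solved explicitly, and we obtain
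\[
J(u)\geq\mathcal E_\Gamma\Big[\frac h2X_1(3)^2\Big]\geq\frac12\int_0^3\frac{|g(t)|^2\,dt}{h^{-1}-\int_t^3g\T\Theta g\,ds},
\]
with a positive denominator. If $|\int_1^2\varphi\,dt|\geq\frac12$, then $\int_1^3|g|^2dt\geq|f_2|^2/4$, and (\ref{Slemma}) yields
\begin{equation}\label{aff-lower}
J(u)\geq\frac12\int_0^{|f_2|^2/4}\frac{dx}{h^{-1}+p_2x}.
\end{equation}
Otherwise $\int_0^3|g|^2dt\geq\sigma^2|\alpha_1|^2/4$, and $\Theta\geq-pI$ yields
\[
J(u)\geq\frac1{2p}\log\big(1+ph\sigma^2|\alpha_1|^2/4\big).
\]
So for fixed $h$ and all large $\sigma$, (\ref{aff-lower}) holds for every affine control and every $j$.

\emph{Step 4: a lattice control.} Let $h$ be large and $\ell=\log h$. Write $[x]$ for a nearest point of $\ell\mathbb Z$ and $\|x\|=|x-[x]|$. Put
\[
\eta=\sigma\alpha\T W(1),\qquad\chi=f\T(W(2)-W(1)),\qquad\chi_j=-X_2(2)/j .
\]
Then $\eta=X_1(1)+\sigma\alpha_2\T y(1)$, and $\chi_j$ is a Wiener integral of variance at most $1/(2j)$. At time $2$ the controller knows
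\[
\sigma\alpha_2\T y(1)+f_2\T(y(2)-y(1))=\eta+\chi+\chi_j .
\]
Let $v=[\eta+\chi+\chi_j]-\sigma\alpha_2\T y(1)$ and $u=j^{-1}v1_{[2,3]}$. With $s=\chi+\chi_j$, we get $X_1(3)=\eta-[\eta+s]$.

We always have $|X_1(3)|\le\ell/2+|s|$. If $|s|<\ell/4$ and $\|\eta\|\le\ell/4$, then $|X_1(3)|=\|\eta\|$. These two facts give
\[
|X_1(3)|\le3\|\eta\|+6(|s|-\ell/8)^+ .
\]
Therefore $\xi(u)\le\xi_1+\xi_2+\xi_3$, where
\[
\xi_1=54h\|\eta\|^2,\qquad\xi_2=54h\big((|\chi|-\ell/8)^+\big)^2,\qquad\xi_3=54h\chi_j^2+\frac{v^2}{2j^2}.
\]

Consider
\[
Y(t)=-\frac1p\log\E[e^{-p\xi_1}\mid\mathcal F_t]+\E[\xi_2\mid\mathcal F_t],
\]
and let $Z$ be its martingale integrand. On $[0,1]$ it is parallel to $\alpha$, so $Z\T\Theta Z=-p|Z|^2$. On $[1,2]$ it is parallel to $f$, so $Z\T\Theta Z\le0$. It vanishes on $[2,3]$. Hence $(Y,Z)$ is a supersolution for $\xi_1+\xi_2$.

This pair does not depend on $j$. The variable $\xi_1$ is a bounded Lipschitz function of $\eta$, and $\xi_2$ is a function of $\chi$ with Lipschitz derivative. Thus $|Z(t)|\le c(1+\sup_{t'\le t}|W(t')|)$, and the drift $\Theta Z$ defines a probability $\QQ$. By Gronwall's lemma, for deterministic $g$,
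\[
\Big|\int_0^3g\T dW\Big|\le\Big|\int_0^3g\T dW^\QQ\Big|+c\,\|g\|_{L^2}\big(1+\sup_t|W^\QQ(t)|\big).
\]
Fix $\theta>0$ with $\Theta\le\theta I$. The variable $\xi_3$ is bounded by $c/j^2$ plus a fixed number of squares of Wiener integrals whose kernels tend to zero in $L^2$. Hence $\E_\QQ e^{\theta\xi_3}\to1$ as $j\to\infty$.

For large $j$, the process $Y'(t)=\theta^{-1}\log\E_\QQ[e^{\theta\xi_3}\mid\mathcal F_t]$ satisfies
\[
dY'=-\Big(\frac\theta2|Z'|^2+(Z')\T\Theta Z\Big)dt+(Z')\T dW
\]
for some $Z'$. So $(Y+Y',Z+Z')$ is a supersolution for $\xi(u)$, and $\limsup_{j\to\infty}J(u)\le Y(0)$. Moreover
\[
Y(0)\le54-\frac1p\log\PP\big(\|\eta\|\le h^{-1/2}\big)+54h\,e^{-\ell^2/128}.
\]
The probability tends to $2h^{-1/2}/\ell$ as $\sigma\to\infty$, and the last term tends to zero as $h\to\infty$. Choosing first $h$, then $\sigma$, then $j$ large, we obtain
\begin{equation}\label{nonlin-upper}
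V\le\frac1{2p}\log h+\frac1p\log\log h+55 .
\end{equation}

\emph{Step 5: comparison.} The solution of (\ref{P}) for this system is $\mathrm{diag}(P_{11},0)$ with $P_{11}>0$, so $V\geq V_0>0$. The right side of (\ref{aff-lower}) is $\frac1{2p_2}\log h+O(1)$ if $p_2>0$, and $h|f_2|^2/8$ if $p_2=0$. Its ratio to the right side of (\ref{nonlin-upper}) tends to $\kappa(\Gamma)$ as $h\to\infty$.
\end{proof}

\section{An application to two risk sources}

Suppose that the decision maker has one attitude $\gamma_1$ toward the state noise and another attitude $\gamma_2$ toward the measurement error. This means $\Sigma_2=0$ and $\Gamma=\mathrm{diag}(\gamma_1I,\gamma_2I)$. Theorems \ref{thm-upper} and \ref{thm-sharp} divide the $(\gamma_1,\gamma_2)$-plane into three regions.

\begin{corollary}
Over all systems satisfying Assumption \ref{ass} with $\Sigma_2=0$ and $0<V<\infty$,
\[
\sup\frac{\Vaff}{V}=\begin{cases}
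1,&\gamma_1\geq\min\{0,\gamma_2\},\\
\gamma_1/\gamma_2,&\gamma_1<\gamma_2<0,\\
+\infty,&\gamma_1<0\le\gamma_2 .
\end{cases}
\]
\end{corollary}

The formula has a simple interpretation. A sought risk acts like a helper who sees the state and may shift that noise, at a cost inversely proportional to $|\gamma_i|$. By shifting the measurement error, the helper sends information to the controller. The oscillating gains of Theorem \ref{thm-upper} receive this information linearly. This is close in spirit to LQ control with a directed information cost \cite{TEM}. If the state noise is cheaper to shift, the helper may do better by moving the state onto a lattice, and only a nonlinear controller can profit from this. The ratio $\gamma_1/\gamma_2$ compares the two prices.

\begin{remark}
Let $\gamma_1,\gamma_2\geq0$ and $V<\infty$. Put $\vartheta=2(\gamma_1-\gamma_2)$, $a=\Sigma_1\Sigma_1\T$ and $\Psi=(I+2\gamma_2\Delta S)^{-1}\Delta$. Then (\ref{FB0}) gives $L=\Psi C\T$, where $\Psi(0)=0$ and
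\[
\dot\Psi=(\tilde A+\vartheta aS)\Psi+\Psi(\tilde A+\vartheta aS)\T+a-\Psi\big(C\T C-2\gamma_2K\T NK+2\gamma_2\vartheta SaS\big)\Psi .
\]
For $\gamma_1=\gamma_2$ the matrix $S$ drops out. Once $P$ is known, one forward equation then determines the controller, as in the classical theory \cite{BvS,Whittle}. For $\gamma_1=\gamma_2=0$ it is the Kalman--Bucy equation. The coupling with the backward equation for $S$ is thus due entirely to the difference between the two attitudes.
\end{remark}

\end{document}
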